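\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\om}{\overline{m}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\tphi}{\widetilde{\phi}}

\title{Horizon-Free Dynamic Matching Bandit\\ for Two-Sided Online Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
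A matching platform that learns preferences from noisy feedback must sometimes leave the stable matching in order to explore. In the contextual model of Li, Wang, Cheng and Sun, existing bounds on the agent-optimal regret grow at least logarithmically in the horizon $T$. We show that this growth can be stopped. Let $H=\sigma^2/(\phi_0^2\rho^2)$, where $\sigma$ is the noise level, $\phi_0^2$ bounds the second-moment matrices of the contexts from below, and $\rho$ is the preference gap. When the $K$ arms have independent, nondegenerate contexts, we give a polynomial-time algorithm with regret $\mathcal{O}(H\min\{K,\log(K+T/H)\})$, plus a start-up cost that depends on neither $T$ nor $\rho$. The leading term is bounded in $T$ and contains neither the context dimension nor the number of agents. For small gaps and $T\ge KH$ we prove a matching lower bound for all policies, so the minimax regret is $\Theta(H\min\{K,\log(T/H)\})$. If the contexts are nondegenerate only on average over the arms, the same algorithm is again optimal, and the rate is $\Theta(H\log(T/H))$. When the gap is two-sided, the algorithm does not need to know it.
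\end{abstract}

\noindent\textbf{Key words:} Dynamic matching, Contextual bandits, Bounded regret, Minimax optimality, Two-sided market

\section{Introduction}

Consider a platform that recommends job applicants to companies. The applicants' profiles change from day to day, and the stable matching changes with them. The platform does not know how a company weighs the attributes in a profile. It only sees a noisy score for the applicant it has recommended. Learning is costly in such a market, because an experiment run for one company can take away the partner of another.

\citet{li2022} formalized this situation as the Dynamic Matching Problem (DMP), with $N$ agents, $K$ arms and scores that are linear in $d$-dimensional contexts. Their algorithm explores for a number of rounds tuned to $T$ and to the gap $\rho$, and then runs deferred acceptance (DA) on the estimated preferences. Their main result (Theorem 6.1 and Corollary 6.1) bounds the regret of every agent by a quantity of order
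\begin{equation}\label{eq:old}
\frac{d^2\sigma^2}{\phi_0^4\rho^2}\log(NKT).
\end{equation}
Later work removed the need to know the gap \citep{parikh2024,lin2026}, and kept at least one factor $\log T$.

This paper asks whether a platform has to keep paying for exploration as its horizon grows. With independent, nondegenerate arms it does not. The optimal regret grows like $\log T$ until $\log(T/H)$ is of the order of the number of arms, and it is flat from then on.

\subsection{Major Contributions}

\begin{enumerate}
\item \textbf{Regret Upper Bound.} We replace \eqref{eq:old} by
\[
\frac{\sigma^2}{\phi_0^2\rho^2}\min\Big\{K,\ \log\Big(K+\frac{T}{H}\Big)\Big\}+\frac{d\log(3Nd)}{\phi_0^2}
\]
(Theorem \ref{thm:upper} and Corollary \ref{cor:upper}). This bound holds for all $T$ at once, stays finite as $T\to\infty$, and has a leading coefficient smaller by the factor $d^2/\phi_0^2$. Its logarithmic branch needs only a pooled eigenvalue condition and no independence between arms.

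\item \textbf{Unknown Gap and Stable Matching.} The same bound holds without knowledge of $\rho$ if the stable partner is separated from better arms as well as from worse ones. With probability one, the algorithm then plays exactly the agent-optimal stable matching in all but finitely many rounds (Corollary \ref{cor:stable}).

\item \textbf{Regret Lower Bound.} Every policy has worst-case regret $\Omega(H\min\{K,\log(1+T/H)\})$. Under the pooled condition alone the bound is $\Omega(H\log(1+T/H))$ (Theorem \ref{thm:lower}). For small gaps and $T\ge KH$, this determines both minimax rates up to absolute constants (Corollary \ref{cor:minimax}).
\end{enumerate}

The main technical ingredient is Lemma \ref{lem:info}. It shows that a market with independent arms supplies information to all agents together, even if the platform explores only in exceptionally informative rounds. Our results concern rates. The absolute constants are large and not optimized, and we report no experiments.

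\subsection{Related Work}

\textbf{Matching in Two-Sided Markets.} DA is due to \citet{gale1962}. Stable regret with static preferences was introduced by \citet{liu2020}. See \citet{sankararaman2021} for lower bounds, and \citet{kong2023} and \citet{kong2024} for agent-optimal upper bounds. \citet{mirfakhar2026} obtain time-independent regret in a different model, where interviews provide extra observations.

For contextual markets, \citet{parikh2024} prove a bound of order $d^2\Delta^{-2}\log T$ in a decentralized model with finitely many environments and a spectral condition. Here $\Delta$ is an unnormalized score gap. The closest work is \citet{lin2026}. With an unknown, probabilistic gap $\Delta$, they obtain $\mathcal{O}(\phi_0^{-4}\Delta^{-2}\log T)$ under the eigenvalue assumption of \citet{li2022}. We improve on this bound in Remark \ref{rem:lin}. They also treat contexts without an eigenvalue assumption, with regret $\mathcal{O}(\Delta^{-2}\log^2T)$, and adversarial contexts. We do not consider those two settings. We know of no earlier bound for the DMP that is uniform in $T$.

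\medskip\noindent\textbf{Bandit Exploration Strategy.} For a single agent it is well known that diverse contexts can replace exploration \citep{bastani2021}. In particular, LinUCB has bounded regret when the features of the optimal arms span the space \citep{hao2020,wu2020,papini2021}. That idea is our starting point. Those results rely on optimism, which can have linear agent-optimal regret in a market \citep{liu2020,li2022}. They also depend on how well the optimal features span, which can be exponentially poor in $K$ here.

We use several standard tools: the matrix exponential potential \citep{ahlswede2002}, also used in experimental design \citep{allenzhu2021}; sample splitting to obtain fixed-design concentration \citep{auer2002,han2020}; and a margin-dependent sampling probability, as in selective sampling \citep{cesa2006}. Batches of doubling precision, and exploration through a matching of uncertain pairs, also appear in \citet{lin2026}.

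\medskip\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\succeq$ is the positive semidefinite order.

\section{Dynamic Matching Problem}

This section recalls the model of \citet{li2022}.

\subsection{Environment}

\textsc{(I) Participants.} There are agents $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$ and $K\ge2$. A matching is an injection $m:[N]\to[K]$. In round $t$, arm $a_j$ has context $x_j(t)\in\R^d$. The profiles $X(t)=(x_1(t),\dots,x_K(t))$ are i.i.d.\ over time with an unknown law, and $X$ denotes a generic profile.

\textsc{(II) Two-sided Preferences.} Every arm has a fixed strict ranking of the agents, known to the platform. Agent $p_i$ ranks the arms by the scores $\mu_{i,j}(t)=\theta_i^\top x_j(t)$, where $\theta_i\in\R^d$ is unknown. Almost surely no agent has a tie. In particular, the unit vectors
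\[
u_{jk}=\frac{x_j-x_k}{\|x_j-x_k\|},\qquad j\neq k,
\]
are well defined.

\textsc{(III) Stable Matching and Optimal Matching.} A pair $(p_i,a_j)$ blocks $m$ if $p_i$ prefers $a_j$ to $a_{m(i)}$, and $a_j$ is unmatched or prefers $p_i$ to its partner. A matching without a blocking pair is stable. Agent-proposing DA returns a stable matching that every agent weakly prefers to every stable matching \citep{gale1962}. Under the true preferences we call it $\om$, or $\om_t$ in round $t$.

\subsection{Matching Protocol}

In round $t$ the platform sees $X(t)$, chooses a matching $m_t$, and observes
\[
y_i(t)=\mu_{i,m_t(i)}(t)+\epsilon_{i,m_t(i)}(t),\qquad i\in[N].
\]

\textsc{Regret.} The expected agent-optimal regret of $p_i$ is
\[
R_i(T)=\E\sum_{t=1}^T\big(\mu_{i,\om_t(i)}(t)-\mu_{i,m_t(i)}(t)\big).
\]
We write $\overline\Delta_{i,\max}$ for the essential supremum of $\max_j(\mu_{i,\om(i)}-\mu_{i,j})$. This factor was suppressed in the introduction.

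\section{Challenges and Resolutions}

\subsection{Pitfall: Free Information Arrives Exponentially Slowly}

Suppose that the arms are independent and that none is confined to a proper subspace. Then for each $v\ne0$ there is a positive probability that $v^\top x_j\neq0$ for all $j$ at once. In such a round every agent learns something in direction $v$, whichever arm it receives. This is why bounded regret is possible.

That probability can be $2^{-\Omega(K)}$, however. An agent who dislikes the informative contexts may receive one only when nothing else is available. A platform that just waits for such rounds can wait exponentially long.

\subsection{Challenge 1: Exploring for All Agents at Bounded Cost}

Uniform exploration buys one unit of log-confidence for about $H$ rounds, which leads to $H\log T$. To stop this growth, exploration has to become cheaper over time. We measure the information in a matching by one number for the whole market, and we explore only when this number exceeds a bar. Lemma \ref{lem:info} shows that raising the bar to $g\phi_0^2$ slows learning by a factor of at most $(16g)^{\mathcal{O}(K)}$. When the error probability is $e^{-z}$, we can therefore afford $g=e^{\Omega(z/K)}$. The total cost then behaves like $H\int_0^\infty e^{-\Omega(z/K)}\,dz=\mathcal{O}(HK)$.

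\subsection{Challenge 2: Unknown Gap and Adaptive Data}

Without knowing $\rho$, the platform does not know its error probability. We let each round estimate its own margin and set the bar for the \emph{next} round, whose contexts are fresh. Confidence ellipsoids for adaptively collected data would cost a factor $d$. We avoid them by freezing the estimate within each epoch, so that the design of an epoch is independent of its noise.

\section{Selective Matching Algorithm}

The algorithm takes as input $\sigma$, a bound $L$ on $\|x_j\|$, and an arbitrary guess $\tphi>0$ of $\phi_0$. It runs in epochs $\ell=0,1,\dots$ with information targets
\[
\Lambda_\ell=2^\ell L^2\log(3Nd).
\]
In the \emph{known-gap mode} it is also given $\rho$. In the \emph{adaptive mode} it is not. Neither mode uses $T$, and all ties are broken by a fixed rule.

\subsection{Learning Step}

Let $V_i$ be the sum of $xx^\top$ over the contexts $x$ matched to $p_i$ so far in the current epoch. Define
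\begin{equation}\label{eq:gain}
\Phi=\sum_{i=1}^N\tr e^{-V_i/L^2},\qquad W_i=\frac{e^{-V_i/L^2}}{\Phi},\qquad G(m)=\sum_{i=1}^N x_{m(i)}^\top W_i\,x_{m(i)}.
\end{equation}
The matrices $W_i$ are positive definite with $\sum_i\tr W_i=1$. They put most weight on the agents and directions that have been observed least. We call $G(m)$ the \emph{gain} of $m$, and we write $G^+=\max_mG(m)$ and $G^-=\min_mG(m)$.

Each round starts with a bar $b\in[0,\infty]$. If $G^+\ge b$, the platform plays a matching of maximal gain. We call this an \emph{exploration round}.

\subsection{Exploitation Step}

In epoch $\ell\ge1$, let $\hth=(\hth_1,\dots,\hth_N)$ be the least squares estimate from epoch $\ell-1$, and let $\hm$ be the output of DA for the scores $\hth_i^\top x_j$. If $G^+<b$, the platform plays $\hm$.

Whichever matching it plays, the platform computes the estimated margin
\[
\hg=\begin{cases}\rho&\text{in the known-gap mode},\\[2pt]
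\min_{i}\min_{j\ne\hm(i)}\big|\hth_i^\top u_{\hm(i)j}\big|&\text{in the adaptive mode},\end{cases}
\]
and the confidence level
\begin{equation}\label{eq:q}
q=\Big(\frac{\Lambda_\ell\,\hg^2}{20\sigma^2}-6\log K\Big)_+ .
\end{equation}
It then draws a fresh uniform variable $U\in[0,1]$ and sets the next bar to
\begin{equation}\label{eq:bar}
b'=\begin{cases}0&\text{if }U\le e^{-q/4},\\
\tphi^2e^{q/(480K)}&\text{if }e^{-q/4}<U\le e^{-q/160},\\
\infty&\text{otherwise.}\end{cases}
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Selective Matching.} For $\ell=0,1,2,\dots$:
\begin{enumerate}
\item \textsc{Reset:} Set all $V_i=0$. Set $b=0$ if $\ell=0$, and $b=\infty$ otherwise.
\item Repeat, one round at a time, until $V_i\succeq\Lambda_\ell I$ for all $i$:
\begin{enumerate}
\item \textsc{Match:} Observe $X(t)$. If $G^+\ge b$, let $m_t$ maximize $G$. Otherwise let $m_t=\hm$.
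\item \textsc{Update Information:} Record $y_i(t)$ and add $x_{m_t(i)}(t)x_{m_t(i)}(t)^\top$ to $V_i$, for all $i$.
\item \textsc{Update Bar:} If $\ell\ge1$, replace $b$ by $b'$ from \eqref{eq:bar}.
\end{enumerate}
\item \textsc{Estimate Parameters:} Set $\hth_i=V_i^{-1}\sum_t x_{m_t(i)}(t)\,y_i(t)$, summing over all rounds of this epoch.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{rem}[Computational Complexity]
A round requires $N$ exponentials of $d\times d$ matrices, $NK$ quadratic forms, one maximum-weight bipartite matching and one run of DA. Its cost is polynomial in $N$, $K$ and $d$, and does not grow with $t$.
\end{rem}

\section{Connection Between Estimation Error and Optimal Matching}

This section shows which comparisons the platform has to get right. Both lemmas are deterministic, and they are proved in Appendix \ref{app:matching}.

\begin{lem}\label{lem:contour}
Let $P$ and $P'$ be two profiles of strict agent rankings, with DA outcomes $m$ and $m'$. Let $\mathcal S_i$ and $\mathcal S_i'$ be the sets of arms that $p_i$ ranks above $m(i)$ under $P$ and $P'$, respectively.
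\begin{enumerate}
\item[(a)] If $\mathcal S'_i\subseteq \mathcal S_i$ for all $i$, then $m'(i)\in \mathcal S_i\cup\{m(i)\}$ for all $i$.
\item[(b)] If $\mathcal S'_i=\mathcal S_i$ for all $i$, then $m'=m$.
\end{enumerate}
\end{lem}

Part (a) is the valid-ranking argument of \citet{liu2020}, also used by \citet{li2022}. Part (b) follows from the stable improvement cycles of \citet{erdil2008}. The two parts correspond to our two modes.

\begin{defn}[Margin and Failure]\label{def:margin}
In the known-gap mode, the \emph{margin} is $\gamma(X)=\rho$. A round is a \emph{failure} if some agent has a lower true score under $m_t$ than under $\om_t$. In the adaptive mode, the margin is
\begin{equation}\label{eq:margin}
\gamma(X)=\min_i\min_{j\neq\om(i)}\big|\theta_i^\top u_{\om(i)j}\big|,
\end{equation}
and a round is a failure if $m_t\ne\om_t$. We write $F(T)$ for the number of failures in rounds $1,\dots,T$.
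\end{defn}

In both modes $R_i(T)\le\overline\Delta_{i,\max}\,\E F(T)$. We measure the estimation error on a profile by
\[
\err=\max_i\max_{j\neq k}\big|(\hth_i-\theta_i)^\top u_{jk}\big|.
\]

\begin{lem}\label{lem:margin}
In the adaptive mode, and in the known-gap mode under Assumption \ref{ass:gap} below, we have $|\hg-\gamma|\le\err$. Moreover, if $\err<\gamma$, then playing $\hm$ is not a failure.
\end{lem}

\section{Regret Optimality of Selective Matching Algorithm}

We list the assumptions in Section \ref{sec:ass}. The upper bound follows in Section \ref{sec:upper}, stability in Section \ref{sec:stable}, and the lower bound in Section \ref{sec:lower}.

\subsection{Regularity Conditions}\label{sec:ass}

\begin{ass}[Subgaussian Noise]\label{ass:noise}
The variables $\epsilon_{i,j}(t)$ are independent of each other and of the profiles, and $\E e^{s\epsilon_{i,j}(t)}\le e^{s^2\sigma^2/2}$ for all $s\in\R$.
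\end{ass}

\begin{ass}[Bounded Contexts]\label{ass:bounded}
$\|x_j\|\le L$ for all $j$.
\end{ass}

The normalization $\|x_j\|_\infty<1$ of \citet{li2022} gives $L=\sqrt d$.

\begin{ass}[Pooled Positive-Definiteness]\label{ass:pooled}
$\frac1K\sum_j\E[x_jx_j^\top]\succeq\phi_0^2I$, where $\phi_0>0$.
\end{ass}

\begin{ass}[Independent Nondegenerate Arms]\label{ass:indep}
The contexts $x_1,\dots,x_K$ are independent, and $\E[x_jx_j^\top]\succeq\phi_0^2I$ for every $j$.
\end{ass}

Assumption \ref{ass:indep} implies Assumption \ref{ass:pooled}. \citet{li2022} assume independent arms and an eigenvalue bound for contexts drawn from the market. Their bound can be read arm by arm, which is Assumption \ref{ass:indep}. It can also be read for a uniformly chosen arm, which is Assumption \ref{ass:pooled}. We cover both readings. The arms may have different laws, and no symmetry or density is required.

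\begin{ass}[Uniform Sub-optimal Gap]\label{ass:gap}
Almost surely, $\theta_i^\top u_{\om(i)j}\ge\rho>0$ for every agent $p_i$ and every arm $a_j$ that $p_i$ ranks below $\om(i)$.
\end{ass}

This is the gap condition of \citet{li2022}, and we need it only in the known-gap mode. We do not need their assumption that $\theta_i$ has positive entries, nor any bound on $\|\theta_i\|$.

\subsection{Regret Upper Bound}\label{sec:upper}

Let $\kappa=1+|\log(\tphi/\phi_0)|$, so that $\kappa=1$ when the guess is correct.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{ass:noise}--\ref{ass:pooled} hold. Run Algorithm 1 in the adaptive mode, or in the known-gap mode under Assumption \ref{ass:gap}. Fix any $r>0$ and put $H=\sigma^2/(\phi_0^2r^2)$. There is an absolute constant $C$ such that the following hold for all $T\ge1$.
\begin{enumerate}
\item[(a)] We have
\[
\E F(T)\le C H\log\Big(K+\frac TH\Big)+\frac{4L^2\log(3Nd)}{\phi_0^2}+2T\,\Pb\big(\gamma(X)<r\big).
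\]
\item[(b)] If Assumption \ref{ass:indep} also holds, then
\[
\E F(T)\le C H\kappa K+\frac{4L^2\log(3Nd)}{\phi_0^2}+2T\,\Pb\big(\gamma(X)<r\big).
\]
\end{enumerate}
\end{thm}

The proof gives $C=2\cdot10^7$. The level $r$ appears only in the analysis. A wrong guess $\tphi$ has no effect on (a) and a logarithmic effect on (b). Taking $r=\rho$ removes the last term and gives the following result.

\begin{cor}\label{cor:upper}
Let Assumptions \ref{ass:noise}--\ref{ass:gap} hold with $L=\sqrt d$, and put $H=\sigma^2/(\phi_0^2\rho^2)$. In the known-gap mode with $\tphi=\phi_0$, for every agent $p_i$ and every $T$,
\[
R_i(T)\le\overline\Delta_{i,\max}\left[C\,\frac{\sigma^2}{\phi_0^2\rho^2}\min\Big\{K,\ \log\Big(K+\frac TH\Big)\Big\}+\frac{4d\log(3Nd)}{\phi_0^2}\right].
\]
Without Assumption \ref{ass:indep}, the bound holds with the minimum replaced by its second entry.
\end{cor}

The last term is the cost of obtaining a well-conditioned design once. Some term that survives as $\sigma\to0$ is unavoidable, since the first matching is chosen without data. The bound \eqref{eq:old} shows no such term because its derivation drops the probability of an ill-conditioned design. When $\sigma\ge\rho$, our start-up cost is in any case at most a constant times \eqref{eq:old}.

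\begin{rem}[Probabilistic Gaps]\label{rem:lin}
Let $\delta_{\min}$ be the smallest difference between two scores of the same agent. \citet{lin2026} work with a level $\Delta$ such that $\Pb(\delta_{\min}<\Delta)\le\log T/(T\Delta^2)$. The margin \eqref{eq:margin} is at least $\delta_{\min}/(2L)$, so we may take $r=\Delta/(2L)$ in the adaptive mode. For markets without ties and fixed $\sigma,L,d,K$, part (a) gives $\mathcal{O}(\phi_0^{-2}\Delta^{-2}\log T)$, against their $\mathcal{O}(\phi_0^{-4}\Delta^{-2}\log T)$. If $\delta_{\min}\ge\Delta$ almost surely and Assumption \ref{ass:indep} holds, part (b) removes the dependence on $T$.
\end{rem}

\subsubsection{Proof Outline}

A failure is caused either by exploration or by an inaccurate estimate. We control both by comparing the total gain available in an epoch with the gain collected per round. The first lemma bounds the total.

\begin{lem}\label{lem:budget}
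On every sample path, the gains of the matchings played in epoch $\ell$ sum to at most $4\Lambda_\ell$.
\end{lem}

A round with bar $b$ collects a gain of at least
\[
Z_b=G^+\one\{G^+\ge b\}+G^-\one\{G^+<b\}.
\]
The second lemma bounds this from below.

\begin{lem}\label{lem:info}
Fix positive definite $W_1,\dots,W_N$ with $\sum_i\tr W_i=1$, and fix $b\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:pooled}, $\E[G^+\one\{G^+\ge b\}]\ge\phi_0^2\,\Pb(G^+\ge b)$.
\item[(b)] Under Assumption \ref{ass:indep},
\[
\E Z_b\ge\frac{\phi_0^2}{16}\min\Big\{1,\Big(\frac{\phi_0^2}{16b}\Big)^{3K}\Big\}.
\]
\end{enumerate}
\end{lem}

Part (b) involves none of $N$, $d$ and $L$, and it rests on a dichotomy. If all arms are often informative for an agent at the same time, that agent learns under any matching. If not, the information of some arms is concentrated on rare events, and it is large when these events occur. A random assignment of arms to agents lets us condition on such events for all agents together.

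By Lemma \ref{lem:budget}, few rounds can clear a high bar. By Lemma \ref{lem:info}, a high bar still lets the epoch end before its estimate has caused many failures. Appendix \ref{app:info} proves the two lemmas, and Appendix \ref{app:upper} completes the proof.

\subsection{Matching Stability of Selective Matching Algorithm}\label{sec:stable}

Theorem 6.2 of \citet{li2022} concerns stability in a given round with a prescribed probability. The adaptive mode controls the whole trajectory.

\begin{cor}\label{cor:stable}
Let Assumptions \ref{ass:noise}--\ref{ass:indep} hold, and suppose that the margin \eqref{eq:margin} is almost surely at least some unknown $\rho>0$. In the adaptive mode,
\[
\sum_{t=1}^\infty\Pb(m_t\neq\om_t)\le\frac{C\kappa K\sigma^2}{\phi_0^2\rho^2}+\frac{4L^2\log(3Nd)}{\phi_0^2}.
\]
In particular, almost surely $m_t=\om_t$ for all sufficiently large $t$.
\end{cor}

This follows from Theorem \ref{thm:upper}(b) with $r=\rho$ by letting $T\to\infty$.

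\subsection{Minimax Regret Lower Bound}\label{sec:lower}

The logarithmic lower bound in Theorem 6.3 of \citet{li2022} concerns their own algorithm, so it does not conflict with Corollary \ref{cor:upper}. The next theorem applies to every policy, even one that knows $T$, $\rho$ and the law of the contexts.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $K\ge4$, $3\le N\le K$, $d\ge2$, $\sigma>0$, $0<\phi_0\le1/300$ and $0<\phi_0\rho\le10^{-5}/(K\sqrt d)$. Put $H=\sigma^2/(\phi_0^2\rho^2)$, and fix a policy and a horizon $T$.
\begin{enumerate}
\item[(a)] Some market satisfying Assumption \ref{ass:indep} has $\max_iR_i(T)\ge cH\min\{K,\log(1+T/H)\}$.
\item[(b)] Some market with independent arms satisfying Assumption \ref{ass:pooled} has $\max_iR_i(T)\ge cH\log(1+T/H)$.
\end{enumerate}
In these markets the noise is $N(0,\sigma^2)$, $\|x_j\|_\infty<1$, all $\theta_i$ have positive entries, $|\mu_{i,j}|\le41$, and $|\theta_i^\top u_{jk}|>\rho$ for all $i$ and $j\ne k$.
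\end{thm}

Combining this with Corollary \ref{cor:upper} gives the minimax rates.

\begin{cor}\label{cor:minimax}
Take parameters as in Theorem \ref{thm:lower}, with $\sigma^2/\rho^2\ge d\log(3Nd)$ and $T\ge KH$. Consider the markets with $\|x_j\|_\infty<1$ and $|\mu_{i,j}|\le41$ that satisfy Assumptions \ref{ass:noise} and \ref{ass:gap}. Up to absolute constants,
\[
\inf_{\text{policy}}\ \sup_{\text{market}}\ \max_iR_i(T)\asymp
\begin{cases}H\min\{K,\log(T/H)\}&\text{under Assumption \ref{ass:indep}},\\
H\log(T/H)&\text{under Assumption \ref{ass:pooled}}.\end{cases}
\]
\end{cor}

Indeed, the start-up cost is then at most $4H$, and $\log(K+T/H)\le2\log(T/H)$. Optimality here refers to the normalized gap of Assumption \ref{ass:gap}. Our hard markets contain two very close contexts, and we do not claim the same lower bound for unnormalized gaps.

\subsubsection{Proof Outline of Theorem \ref{thm:lower}}

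We use two markets in which a close decision of $p_1$ determines whether $p_2$ or $p_3$ receives a valuable arm. Externalities of this kind also drive the lower bounds of \citet{liu2020}, \citet{sankararaman2021} and \citet{lin2026}. Our construction has two further features. First, every arm is nondegenerate, yet the stable partner of $p_1$ carries information about the decision at a rate of only $\mathcal{O}(2^{-K})$. Second, a weighted sum of regrets is nonnegative in every round, so a policy cannot cancel its losses with negative regret. Making a single arm deterministic removes the free information and gives part (b). The details are in Appendix \ref{app:lower}.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\large\bf Appendix}\end{center}

Appendix \ref{app:misc} states two classical inequalities. Appendix \ref{app:matching} proves the lemmas on stable matchings, and Appendix \ref{app:info} proves the lemmas on gains. The upper bound is proved in Appendix \ref{app:upper} and the lower bound in Appendix \ref{app:lower}.

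\section{Miscellaneous Lemmas}\label{app:misc}

\begin{lem}[Golden--Thompson]\label{lem:gt}
For real symmetric matrices $A$ and $B$, $\tr e^{A+B}\le\tr(e^Ae^B)$.
\end{lem}

\begin{lem}[Bretagnolle--Huber]\label{lem:bh}
For probability measures $P,Q$ and any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.
\end{lem}

See \citet[Section IX.3]{bhatia1997} and \citet[Theorem 14.2]{lattimore2020}.

\section{Proofs of Lemmas \ref{lem:contour} and \ref{lem:margin}}\label{app:matching}

\subsection{Proof of Lemma \ref{lem:contour}}

(a) A pair that blocks $m$ under $P'$ also blocks it under $P$. So $m$ is stable under $P'$. Since $m'$ is agent-optimal under $P'$, we get $m'(i)\in\mathcal S_i'\cup\{m(i)\}\subseteq\mathcal S_i\cup\{m(i)\}$.

(b) Suppose that $\mathcal I=\{i:m'(i)\neq m(i)\}$ is nonempty. By (a), $m'(i)\in\mathcal S_i$ for $i\in\mathcal I$. Since $m$ is stable, the arm $m'(i)$ has a partner under $m$. That partner loses the arm under $m'$, so it belongs to $\mathcal I$. Hence $m'(\mathcal I)=m(\mathcal I)$. Call this set $\mathcal J$.

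For $j\in\mathcal J$, the set $\{i:j\in\mathcal S_i\}$ contains the $m'$-partner of $a_j$. Let $h(j)$ be the member of this set that $a_j$ ranks highest. Then $h(j)\in\mathcal I$. Otherwise $h(j)$ would have the same partner under $m$ and $m'$, and the pair $(p_{h(j)},a_j)$ would block $m'$ under $P'$.

The map $j\mapsto m(h(j))$ therefore sends $\mathcal J$ into itself, and it has a cycle $\mathcal C$. Modify $m$ by giving each $j\in\mathcal C$ to $h(j)$. The result is a matching $m''$. Under $P$ it makes the agents in $h(\mathcal C)$ strictly better off and leaves the others unchanged.

If $(p_i,a_j)$ blocked $m''$ under $P$, then $j\in\mathcal S_i$. For $j\in\mathcal C$ this contradicts the choice of $h(j)$. For $j\notin\mathcal C$ the pair would also block $m$. So $m''$ is stable under $P$, which contradicts the agent-optimality of $m$. \qed

\subsection{Proof of Lemma \ref{lem:margin}}

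In the known-gap mode $\hg=\gamma=\rho$. If $\err<\rho$, then by Assumption \ref{ass:gap} every arm that is truly below $\om(i)$ is also below it under $\hth_i$. By Lemma \ref{lem:contour}(a), no agent is worse off under $\hm$ than under $\om$.

In the adaptive mode, suppose first that $\err<\gamma$. Then every comparison involving $\om(i)$ has the same sign under $\theta_i$ and $\hth_i$, so $\hm=\om$ by Lemma \ref{lem:contour}(b). If $\err<\hg$, the same argument with the roles of $\theta$ and $\hth$ exchanged again gives $\hm=\om$. In both cases $\gamma$ and $\hg$ are minima over the same pairs, so $|\hg-\gamma|\le\err$. In the remaining case both numbers lie in $[0,\err]$. \qed

\section{Proofs of Lemmas \ref{lem:budget} and \ref{lem:info}}\label{app:info}

\subsection{Proof of Lemma \ref{lem:budget}}

Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $e^{-xx^\top/L^2}\preceq I-xx^\top/(2L^2)$ whenever $\|x\|\le L$. By Lemma \ref{lem:gt},
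\[
\tr e^{-(V_i+xx^\top)/L^2}\le\tr e^{-V_i/L^2}-\frac{x^\top e^{-V_i/L^2}x}{2L^2}.
\]
Summing over the agents shows that a round with gain $G$ multiplies $\Phi$ by at most $1-G/(2L^2)\le e^{-G/(2L^2)}$.

At the start of the epoch $\Phi=Nd$. As long as the epoch has not ended, some $V_i$ has an eigenvalue below $\Lambda_\ell$, so $\Phi>e^{-\Lambda_\ell/L^2}$. The gain collected up to any such moment is therefore at most $2\Lambda_\ell+2L^2\log(Nd)$. The last round, if there is one, adds at most $L^2\sum_i\tr W_i=L^2$. The total is at most $2\Lambda_\ell+2\Lambda_0\le4\Lambda_\ell$. \qed

\subsection{Proof of Lemma \ref{lem:info}}

(a) $G^+$ is at least the average of $G(m)$ over all matchings. Hence
\[
\E G^+\ge\sum_i\frac1K\sum_j\E[x_j^\top W_ix_j]\ge\phi_0^2.
\]
Conditioning on $\{G^+\ge b\}$, when this event has positive probability, cannot decrease the mean of $G^+$.

(b) Normalize by setting
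\[
w_i=\tr W_i,\qquad Y_{ij}=\frac{x_j^\top W_ix_j}{\phi_0^2},\qquad g=\frac b{\phi_0^2},\qquad Z=\frac{Z_b}{\phi_0^2}.
\]
Then $\E Y_{ij}\ge w_i>0$ and $\sum_iw_i=1$. The claim is trivial for $b=\infty$, and $Z$ is nonincreasing in $b$. So we may assume $1/16\le g<\infty$. Put $s=K\log(16g)\ge0$. We must show that $\E Z\ge e^{-3s}/16$.

Let $E_{ij}=\{Y_{ij}\ge w_i/2\}$, an event that depends only on $x_j$. We have
\begin{equation}\label{eq:half}
\E[Y_{ij}\one_{E_{ij}}]\ge w_i/2,
\end{equation}
and in particular $\Pb(E_{ij})>0$. Let $\mathcal I=\{i:\prod_j\Pb(E_{ij})<e^{-s}\}$.

\medskip\emph{Case 1: $\sum_{i\in\mathcal I}w_i\le1/2$.} We have $Z\ge\sum_i\min_jY_{ij}$. By independence of the arms,
\[
\E Z\ge\sum_{i\notin\mathcal I}\frac{w_i}2\prod_j\Pb(E_{ij})\ge\frac{e^{-s}}4.
\]

\emph{Case 2: $\sum_{i\in\mathcal I}w_i>1/2$.} For $i\in\mathcal I$, choose numbers $\beta_{ij}\in[0,-\log\Pb(E_{ij})]$ with $\sum_j\beta_{ij}=s$. Since $\Pb(E_{ij})\le e^{-\beta_{ij}}\le1$, there is a function $\chi_{ij}$ of $x_j$, with values in $[0,1]$, that equals $1$ on $E_{ij}$ and has mean $e^{-\beta_{ij}}$. By \eqref{eq:half}, $\E[\chi_{ij}Y_{ij}]\ge w_i/2$. For a fixed matching $m$ define
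\[
\chi_m=\prod_{i\in\mathcal I}\chi_{i,m(i)},\qquad\beta(m)=\sum_{i\in\mathcal I}\beta_{i,m(i)},\qquad\Gamma(m)=\frac12\sum_{i\in\mathcal I}w_ie^{\beta_{i,m(i)}}.
\]
The factors of $\chi_m$ depend on different arms, so they are independent. Hence $\E\chi_m=e^{-\beta(m)}$, and
\[
\E[\chi_mY_{i,m(i)}]\ge\tfrac12w_i\,e^{\beta_{i,m(i)}-\beta(m)}\qquad(i\in\mathcal I).
\]
Moreover, $Z\ge(G^+/\phi_0^2-g)_+\ge\chi_m\big(\sum_{i\in\mathcal I}Y_{i,m(i)}-g\big)$. Taking expectations gives
\begin{equation}\label{eq:tilt}
\E Z\ge e^{-\beta(m)}\big(\Gamma(m)-g\big)\qquad\text{for every matching }m.
\end{equation}

It remains to find a good matching. Draw $M$ uniformly from all matchings, and fix $i\in\mathcal I$ and $j\in[K]$. Given $M(i)=j$, the arm of every other agent is uniform on $[K]\setminus\{j\}$. So
\[
\E\big[\beta(M)-\beta_{ij}\,\big|\,M(i)=j\big]\le\frac{(N-1)s}{K-1}\le s.
\]
Since $\beta_{ij}\le s$, Markov's inequality gives $\Pb(\beta(M)\le3s\mid M(i)=j)\ge1/2$. (For $s=0$ this is trivial.) By convexity of the exponential,
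\[
\E\big[\Gamma(M)\one\{\beta(M)\le3s\}\big]\ge\frac14\sum_{i\in\mathcal I}w_i\cdot\frac1K\sum_je^{\beta_{ij}}\ge\frac18e^{s/K}=2g.
\]
Thus some matching $m$ has $\beta(m)\le3s$ and $\Gamma(m)\ge2g$. For this matching, \eqref{eq:tilt} gives $\E Z\ge ge^{-3s}\ge e^{-3s}/16$. \qed

\section{Proof of Theorem \ref{thm:upper} -- Regret Upper Bound}\label{app:upper}

We let the algorithm run forever. Put $n_\ell=\Lambda_\ell/\phi_0^2$. Since $\phi_0\le L$, we have $n_\ell\ge1$.

\subsection{Length of an Epoch}

Call $\psi:[0,\infty]\to[0,1]$ a \emph{progress function} if $\E Z_b\ge\phi_0^2\psi(b)$ for all $b$ and all weights as in Lemma \ref{lem:info}. That lemma provides two of them:
\[
\psi_0(b)=\one\{b=0\},\qquad\psi_1(b)=\frac1{16}\min\Big\{1,\Big(\frac{\phi_0^2}{16b}\Big)^{3K}\Big\}.
\]
The first is valid under Assumption \ref{ass:pooled}, and the second under Assumption \ref{ass:indep}.

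In a fixed epoch $\ell\ge1$, the new bar $b'$ is a function of $(\hth,X,U)$. For any function $f(\hth,X,U)\ge0$, let $\bar f(\hth)$ be its mean over an independent pair $(X,U)$. Let $\Sigma_\ell(f)$ be the sum of $f(\hth,X(t),U_t)$ over the rounds of epoch $\ell$. We write $\bar\psi(\hth)$ for the mean of $\psi(b')$.

\begin{lem}\label{lem:length}
Every epoch ends almost surely, and the expected number of exploration rounds in epoch $\ell$ is at most $4n_\ell$. For $\ell\ge1$ and any progress function with $\bar\psi>0$,
\[
\E\,\Sigma_\ell(f)\le5n_\ell\,\E\big[\bar f(\hth)/\bar\psi(\hth)\big].
\]
\end{lem}

\begin{proof}
By induction we may assume that epoch $\ell$ starts almost surely. Condition on the history at its start, and number its rounds $1,\dots,\tau$, where $\tau\le\infty$. The event $\{t\le\tau\}$, the weights of round $t$ and its bar $b_t$ are determined before round $t$. The pair $(X(t),U_t)$ is independent of that past.

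By Lemma \ref{lem:info}(a), the conditional expected gain of a round is at least $\phi_0^2$ times its conditional probability of exploring. Lemma \ref{lem:budget} then bounds the expected number of exploration rounds by $4n_\ell$. All rounds of epoch $0$ explore, so that epoch ends.

Now let $\ell\ge1$. In the same way, the definition of a progress function and Lemma \ref{lem:budget} give $\E\sum_{t\le\tau}\psi(b_t)\le4n_\ell$. The bar drawn in round $t<\tau$ is $b_{t+1}$, and $\psi\le1$. Therefore
\[
\bar\psi(\hth)\,\E\tau=\E\sum_{t\le\tau}\psi(b'_t)\le4n_\ell+1\le5n_\ell.
\]
Since $\bar\psi_0>0$ by \eqref{eq:bar}, the epoch ends almost surely. The conditional expectation of $\Sigma_\ell(f)$ equals $\bar f(\hth)\,\E\tau\le5n_\ell\bar f(\hth)/\bar\psi(\hth)$. Averaging over the history finishes the proof.
\end{proof}

\subsection{Estimation Error}

Fix $\ell\ge1$, and let $\hth$ be the estimate used in epoch $\ell$. For a profile $X$ define
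\[
z=\frac{\Lambda_\ell\gamma^2}{16\sigma^2},\qquad\xi=\frac{\Lambda_\ell\,\err^2}{4\sigma^2},\qquad\zeta=(z-3\log K)_+,\qquad\eta=(\xi-3\log K)_+.
\]
Note that $z$ and $\zeta$ depend on $X$ but not on $\hth$.

\begin{lem}\label{lem:conc}
For every fixed profile and every $s\ge0$, we have $\Pb(\xi\ge s)\le K^3e^{-s}$. Consequently $\E e^{\eta/2}\le2$.
\end{lem}

\begin{proof}
Condition on all profiles, all variables $U_t$, and the noise before epoch $\ell-1$. The decisions within an epoch do not use the scores of that epoch. So this conditioning fixes the rounds and the matchings of epoch $\ell-1$, while the noise of that epoch remains independent and $\sigma$-subgaussian.

For a fixed unit vector $v$,
\[
v^\top(\hth_i-\theta_i)=\sum_tv^\top V_i^{-1}x_{m_t(i)}(t)\,\epsilon_{i,m_t(i)}(t).
\]
The squared coefficients sum to $v^\top V_i^{-1}v\le1/\Lambda_{\ell-1}=2/\Lambda_\ell$. Hence
\[
\Pb\big(v^\top(\hth_i-\theta_i)\ge a\big)\le e^{-\Lambda_\ell a^2/(4\sigma^2)}\qquad(a\ge0).
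\]
Since $u_{kj}=-u_{jk}$, a union bound over the at most $K^3$ triples $(i,j,k)$ proves the first claim. It follows that $\Pb(\eta>s)\le e^{-s}$, so $\E e^{\eta/2}\le1+\int_0^\infty\frac12e^{-s/2}\,ds=2$.
\end{proof}

Call a round \emph{accurate} if $\err<\gamma/2$, or equivalently if $\xi<z$. We record three facts:
\begin{align}
&q\le\zeta+\eta&&\text{in every round},\label{eq:f1}\\
&q\ge z/10&&\text{in an accurate round with }z\ge60\log K,\label{eq:f2}\\
&\one\{\text{inaccurate}\}\le e^{(\eta-\zeta)/4}&&\text{in every round}.\label{eq:f3}
\end{align}
To check them, put $\widehat z=\Lambda_\ell\hg^2/(4\sigma^2)$, so that $q=(\widehat z/5-6\log K)_+$. Lemma \ref{lem:margin} gives $\widehat z\le(2\sqrt z+\sqrt\xi)^2\le5(z+\xi)$, which proves \eqref{eq:f1}. In an accurate round it gives $\hg\ge\gamma/2$, that is, $\widehat z\ge z$, which proves \eqref{eq:f2}. In an inaccurate round $\eta\ge\zeta$, which proves \eqref{eq:f3}.

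The length of an epoch depends on its estimate, so a poor estimate might stay in use for a long time. The next lemma controls this effect. We write $\E_U$ for the mean over $U$ alone.

\begin{lem}\label{lem:ratio}
Let $\psi$ be a progress function. Suppose that, for constants $A,B,\alpha>0$,
\[
\E_Uf\le Ae^{-\alpha\zeta+\eta/4}\qquad\text{and}\qquad\E_U\psi(b')\ge Be^{-\alpha\zeta-\eta/4}.
\]
Then $\E\,\Sigma_\ell(f)\le10\,n_\ell A/B$.
\end{lem}

\begin{proof}
Let $Q$ be the law of $X$ reweighted by $e^{-\alpha\zeta}$ and normalized. It does not depend on $\hth$. For fixed $\hth$, two applications of Jensen's inequality give
\[
\frac{\bar f(\hth)}{\bar\psi(\hth)}\le\frac AB\cdot\frac{\E_Qe^{\eta/4}}{\E_Qe^{-\eta/4}}\le\frac AB\big(\E_Qe^{\eta/4}\big)^2\le\frac AB\,\E_Qe^{\eta/2}.
\]
By Fubini's theorem and Lemma \ref{lem:conc}, the right side has mean at most $2A/B$. Now apply Lemma \ref{lem:length}.
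\end{proof}

\subsection{Failures in One Epoch}

Call a round \emph{clear} if $\gamma(X(t))\ge r$. For $\ell\ge1$, let $F_\ell$ be the sum of two counts over the rounds $t\le T$ of epoch $\ell$:
\begin{itemize}
\item the number of rounds that are clear and inaccurate;
\item the number of exploration rounds whose preceding round is clear.
\end{itemize}
The first round of such an epoch never explores, so the preceding round lies in the same epoch.

By Lemma \ref{lem:margin}, every failure is an exploration round or an inaccurate round. A round that is not clear accounts for at most two failures not counted in the $F_\ell$, namely itself and its successor. Epoch $0$ has expected length at most $4n_0$. Hence
\begin{equation}\label{eq:decomp}
\E F(T)\le\frac{4L^2\log(3Nd)}{\phi_0^2}+2T\,\Pb(\gamma(X)<r)+\sum_{\ell\ge1}\E F_\ell.
\end{equation}
Put $z_\ell=\Lambda_\ell r^2/(16\sigma^2)$. Then $z_{\ell+1}=2z_\ell$ and $n_\ell=16Hz_\ell$. Clear rounds of epoch $\ell$ have $z\ge z_\ell$.

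\begin{lem}\label{lem:epoch}
Let $\ell\ge1$.
\begin{enumerate}
\item[(i)] We always have $\E F_\ell\le14n_\ell$.
\item[(ii)] If $z_\ell\ge60\log K$, then $\E F_\ell\le3Te^{-z_\ell/1600}$.
\item[(iii)] If Assumption \ref{ass:indep} holds and $z_\ell\ge19200\kappa K$, then $\E F_\ell\le34n_\ell e^{-z_\ell/(9600K)}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{eq:f1}, $\E_U\psi_0(b')=e^{-q/4}\ge e^{-\zeta/4-\eta/4}$. By \eqref{eq:f3}, Lemma \ref{lem:ratio} applies to $f=\one\{\text{inaccurate}\}$ with $\alpha=1/4$ and $A=B=1$. So the expected number of inaccurate rounds is at most $10n_\ell$. Lemma \ref{lem:length} adds at most $4n_\ell$ exploration rounds.

(ii) Only the first $T$ rounds of the epoch can contribute. A clear inaccurate round accounts for at most two units of $F_\ell$. A clear accurate round accounts for at most one, and only if it draws a finite bar. Each pair $(X,U)$ drawn after the start of the epoch is independent of $\hth$. Lemma \ref{lem:conc} and \eqref{eq:f2} therefore give
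\[
\E F_\ell\le T\big(2K^3e^{-z_\ell}+e^{-z_\ell/1600}\big)\le3Te^{-z_\ell/1600},
\]
where we used $K^3\le e^{z_\ell/20}$.

(iii) The hypothesis implies $z_\ell\ge60\log K$. Let
\[
f=2\cdot\one\{\text{clear, inaccurate}\}+\one\{\text{clear, accurate, }b'=0\}.
\]
Then $F_\ell\le\Sigma_\ell(f)+J$, where $J$ counts the exploration rounds of the epoch whose bar is positive and was drawn in a clear accurate round.

By \eqref{eq:f2}, each round counted in $J$ has gain at least $\tphi^2e^{z_\ell/(4800K)}$. Lemma \ref{lem:budget} gives
\[
J\le4n_\ell\,e^{2\kappa-z_\ell/(4800K)}\le4n_\ell\,e^{-z_\ell/(9600K)}.
\]

To bound $\Sigma_\ell(f)$, note that a clear round has $z/10\le\zeta\le z$ and $z\ge z_\ell$. By \eqref{eq:f2} and \eqref{eq:f3},
\[
\E_Uf\le\one\{\text{clear}\}\cdot3e^{-z/40+\eta/4}\le3e^{-z_\ell/80}\,e^{-\zeta/80+\eta/4}.
\]
On the other hand, $b'\le\tphi^2e^{q/(480K)}$ with probability $e^{-q/160}$, and $\psi_1$ is nonincreasing. Since $16^{3K+1}\le e^{10K}$ for $K\ge2$,
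\[
\E_U\psi_1(b')\ge e^{-q/160}\cdot16^{-3K-1}e^{-6K(\kappa-1)}e^{-q/160}\ge e^{-10\kappa K}e^{-q/80}\ge e^{-10\kappa K}e^{-\zeta/80-\eta/4}.
\]
The last step uses \eqref{eq:f1}. Lemma \ref{lem:ratio} with $\alpha=1/80$ now yields
\[
\E\,\Sigma_\ell(f)\le30n_\ell\,e^{10\kappa K-z_\ell/80}\le30n_\ell\,e^{-z_\ell/(9600K)}.\qedhere
\]
\end{proof}

\subsection{Summation over Epochs}

For any $z_*>0$, Lemma \ref{lem:epoch}(i) and the doubling of $z_\ell$ give
\begin{equation}\label{eq:early}
\sum_{\ell\ge1:\,z_\ell<z_*}\E F_\ell\le14\cdot16H\cdot2z_*=448Hz_*.
\end{equation}

For part (a), take $z_*=1600\log(K+T/H)$. Since $K+T/H\ge2$, Lemma \ref{lem:epoch}(ii) gives
\[
\sum_{\ell\ge1:\,z_\ell\ge z_*}\E F_\ell\le3T\sum_{k\ge0}\Big(K+\frac TH\Big)^{-2^k}\le\frac{6T}{K+T/H}\le6H.
\]

For part (b), take $z_*=19200\kappa K$. The intervals $(z_\ell/2,z_\ell]$ are disjoint, so Lemma \ref{lem:epoch}(iii) gives
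\[
\sum_{\ell\ge1:\,z_\ell\ge z_*}\E F_\ell\le544H\sum_\ell z_\ell e^{-z_\ell/(9600K)}\le1088H\int_0^\infty e^{-s/(9600K)}\,ds=1088\cdot9600\,HK.
\]

In each case, adding \eqref{eq:early} and substituting into \eqref{eq:decomp} proves the theorem with $C=2\cdot10^7$. \qed

\section{Proof of Theorem \ref{thm:lower} -- Minimax Lower Bound}\label{app:lower}

\subsection{Two Markets}

Put $\nu=2^{-K}$ and $\delta=28\phi_0\rho$. The hypothesis gives $\delta\le1/(2100K\sqrt d)$. We first describe two unscaled markets, $\mathsf A$ and $\mathsf B$.

\emph{Contexts.} The arms are independent. For part (a), each arm is \emph{high} or \emph{low} with probability $1/2$. For part (b), the only change is that $a_1$ is always high. The table gives the first two coordinates of each context. The other $d-2$ coordinates are zero in the high state and independent uniform signs in the low state.

\begin{center}
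\begin{tabular}{llccc}
\toprule
&&\multicolumn{3}{c}{Nominal score}\\
Arm and state&Coordinates&$p_1$&$p_2$&$p_i,\ i\ge3$\\
\midrule
$a_1$ high&$(20,0)$&$20$&$20$&$40$\\
$a_2$ high&$(20-\nu,\nu)$&$20$&$20+\nu$&$40-\nu$\\
$a_j$ high, $j\ge5$&$(5+j/K,0)$&$5+j/K$&$5+j/K$&$10+2j/K$\\
$a_j$ low, $j\ne3,4$&$(0,1+j/K)$&$1+j/K$&$2+2j/K$&$1+j/K$\\
$a_3$ high&$(-16,16)$&$0$&$16$&$-16$\\
$a_3$ low&$(-17,16)$&$-1$&$15$&$-18$\\
$a_4$ high&$(18,-20)$&$-2$&$-22$&$16$\\
$a_4$ low&$(18,-21)$&$-3$&$-24$&$15$\\
\bottomrule
\end{tabular}
\end{center}

We call $a_1$ or $a_2$ \emph{premium} when it is high.

\emph{Preferences.} The first two coordinates of $\theta_1$ are $(1,1-\delta)$ in $\mathsf A$ and $(1,1+\delta)$ in $\mathsf B$. In both markets they are $(1,2)$ for $\theta_2$, and $(2,1)$ for $\theta_i$ with $i\ge3$. All remaining coordinates equal $1/(100Kd)$. Every arm ranks the agents in the order $p_1,p_2,p_3,\dots$, except that $a_1$ swaps $p_2$ and $p_3$.

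\emph{Gaps.} The nominal scores in the table ignore $\delta$ and the remaining coordinates. They differ from the true scores by at most $21\delta+1/(100K)\le1/(50K)$. So, for every agent, two arms that are not both premium have true scores at least $1/(2K)$ apart. Their contexts are at distance at most $42\sqrt d$. For the two premium arms, $|\theta_i^\top u_{12}|$ equals $\delta/\sqrt2$ if $i=1$, and $1/\sqrt2$ otherwise. Thus $|\theta_i^\top u_{jk}|>\delta/2$ in all cases.

\emph{Second moments.} For an arm with two equally likely states, $\E[x_jx_j^\top]$ is block diagonal. The lower block is $\frac12I_{d-2}$. The upper block is $\frac12(vv^\top+v'v'^\top)$, where $v$ and $v'$ are the two vectors in the table. Its smallest eigenvalue is at least its determinant divided by its trace, which is
\[
\frac{\det(v,v')^2}{2(\|v\|^2+\|v'\|^2)}\ge\frac{25}{8\cdot21^2}\ge\frac1{144}.
\]
In part (b), the average over the arms is at least $\frac34\cdot\frac1{144}I\succeq\frac1{196}I$.

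\emph{Scaling.} Multiply all contexts by $14\phi_0$, and divide all parameters by $14\phi_0$. The scores do not change. The eigenvalue bounds become at least $\phi_0^2$, the normalized gaps exceed $\delta/(28\phi_0)=\rho$, and $\|x_j\|_\infty\le294\phi_0<1$. So the scaled markets have all the stated properties. We continue in unscaled coordinates.

\subsection{A Nonnegative Loss}

Every arm ranks $p_1$ first, so $p_1$ receives its favorite arm under $\om$. That arm is never $a_3$ or $a_4$. Agents $p_4,\dots,p_N$ rank below the first three at every arm and do not affect them. DA therefore gives the following partners.
\begin{itemize}
\item With two premium arms, $(p_1,p_2,p_3)$ receive $(a_1,a_2,a_4)$ in $\mathsf A$, and $(a_2,a_3,a_1)$ in $\mathsf B$.
\item Otherwise $p_2$ receives $a_3$ and $p_3$ receives $a_4$. If there is one premium arm, $p_1$ receives it.
\end{itemize}
For a matching $m$, let $\Delta_i=\mu_{i,\om(i)}-\mu_{i,m(i)}$. Define
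\[
D^{\mathsf A}=3\Delta_1+\Delta_2\quad\text{in market }\mathsf A,\qquad D^{\mathsf B}=3\Delta_1+\Delta_3\quad\text{in market }\mathsf B.
\]
Let $\omega$ be the second coordinate of the context given to $p_1$.

\begin{lem}\label{lem:loss}
For every profile and every matching, the following hold.
\begin{enumerate}
\item[(i)] In each market, $D\ge\Delta_1\ge0$.
\item[(ii)] Suppose that there are two premium arms. If $p_3$ receives one of them, then $D^{\mathsf A}\ge3$. If not, then $D^{\mathsf B}\ge3$.
\item[(iii)] If $a_1$ is high, then $\omega^2\le441D^{\mathsf A}$. In general,
\[
\omega^2\le441D^{\mathsf A}+\nu^2+441\cdot\one\{\text{all }a_j\text{ with }j\ne3,4\text{ are low}\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $\Delta_1\ge0$ because $\om(1)$ is the favorite arm of $p_1$. With zero or two premium arms, $p_2$ in $\mathsf A$ and $p_3$ in $\mathsf B$ also have their favorite arms under $\om$. So the second term of $D$ is negative only if there is exactly one premium arm and $m$ gives it to that agent. In this case the second term is at least $-26$, while $\Delta_1\ge13$.

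(ii) Here both terms of each loss are nonnegative. If $p_3$ has a premium arm, then $p_1$ or $p_2$ has none. So $\Delta_1\ge13$ or $\Delta_2\ge3$ in $\mathsf A$. If $p_3$ has no premium arm, then $\Delta_3\ge23$ in $\mathsf B$.

(iii) If $p_1$ receives a high $a_1$, or a high $a_j$ with $j\ge5$, then $\omega=0$.

If $p_1$ receives a high $a_2$, then $\omega^2=\nu^2$. When $a_1$ is also high, $p_2$ has lost its favorite arm, so $D^{\mathsf A}\ge\nu\ge\omega^2$.

In all other cases $\omega^2\le441$ and the score of $p_1$ is below $3$. Then $D^{\mathsf A}\ge\Delta_1\ge1$, unless all $a_j$ with $j\ne3,4$ are low.
\end{proof}

\subsection{Change of Measure}

Fix a policy, and let
\[
S=\sum_{t=1}^T\big(\E_{\mathsf A}D_t^{\mathsf A}+\E_{\mathsf B}D_t^{\mathsf B}\big)=3R_1^{\mathsf A}(T)+R_2^{\mathsf A}(T)+3R_1^{\mathsf B}(T)+R_3^{\mathsf B}(T).
\]
Some agent in one of the two markets has regret at least $S/8$. It therefore suffices to bound $S$ from below. Put
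\[
H'=\frac{\sigma^2}{882\delta^2}=\frac{H}{882\cdot28^2}.
\]
Let $n=\min\{T,\lceil2^KH'\rceil\}$ in part (a), and $n=T$ in part (b).

The observations in the two markets differ only in the mean score of $p_1$, and the difference is $2\delta\omega$. Let $\mathrm{KL}_t$ be the divergence from $\mathsf A$ to $\mathsf B$ of the history before round $t$. By the chain rule,
\[
\mathrm{KL}_t=\frac{2\delta^2}{\sigma^2}\sum_{t'<t}\E_{\mathsf A}\omega_{t'}^2.
\]
In part (a), Lemma \ref{lem:loss}(iii) gives $\E_{\mathsf A}\omega_t^2\le441(\E_{\mathsf A}D_t^{\mathsf A}+5\cdot2^{-K})$. In part (b), it gives the same bound without the term $5\cdot2^{-K}$. All losses are nonnegative, and $n-1\le2^KH'$ in part (a). So in both parts
\[
\mathrm{KL}_t\le S/H'+5\qquad\text{for all }t\le n.
\]

In round $t$ there are two premium arms with probability at least $1/4$. The profile $X(t)$ is independent of the history and has the same law in both markets. Conditionally on two premium arms, the two laws of $m_t$ therefore have divergence at most $\mathrm{KL}_t$. Apply Lemma \ref{lem:bh} to the event that $p_3$ receives a premium arm, and use Lemma \ref{lem:loss}(i) and (ii):
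\[
\E_{\mathsf A}D_t^{\mathsf A}+\E_{\mathsf B}D_t^{\mathsf B}\ge\frac38\,e^{-S/H'-5}\qquad\text{for all }t\le n.
\]

Write $s=S/H'\ge0$ and $c_1=\frac38e^{-5}$. Summing over $t\le n$ gives $se^s\ge c_1n/H'$. Since $e^{2s}-1\ge se^s$ and $c_1\le1$,
\[
s\ge\frac12\log\Big(1+\frac{c_1n}{H'}\Big)\ge\frac{c_1}2\log\Big(1+\frac n{H'}\Big).
\]
Finally, $n/H'\ge\min\{T/H,2^K\}$ in part (a), and $n/H'\ge T/H$ in part (b). Since $H'$ is an absolute multiple of $H$, both claims follow. \qed

\end{document}
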